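\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,mathrsfs,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title[Branched rough paths and vanishing delay]{Branched Rough Paths Are the Limits of Smooth Paths under Vanishing Delay}
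\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Weakly geometric rough paths are the limits of smooth paths. In this paper, we prove the corresponding statement for branched rough paths. For every $\alpha\in(0,1)$ and every $\alpha$-H\"older branched rough path $\bX$ over $\RR^d$, we construct smooth $\RR^d$-valued paths $x^\eps$ such that, for all $C_b^\infty$ vector fields, the solutions of $\dot y(t)=f(y(t-\eps))\dot x^\eps(t)$ converge to the solution of $dY=f(Y)\,d\bX$. No coordinates or counterterms are added. Furthermore, we replace the delay by an average over an arbitrary law with finite moments, and consider approximations that obey the natural $\alpha$-H\"older bounds. Then either every branched rough path is a limit, or a nonzero primitive element of the Connes--Kreimer algebra is nondecreasing along every limit. For $1/4<\alpha\le1/2$, the first case occurs exactly when the sine transform of the law is negative somewhere on $(0,\infty)$. We give two applications. Delayed Wong--Zakai approximations produce any finite combination of tree corrections, whereas, under the same bounds, a small mass produces only the It\^o correction.
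\end{abstract}
\maketitle

\section{Introduction}

\textbf{Background and motivation.}
A weakly geometric rough path has two descriptions. It is a H\"older path in a free nilpotent group, and it is a limit of the iterated integrals of smooth paths with uniform H\"older bounds \cite{FV06}. The second description shows that geometric rough differential equations are the limits of ordinary ones. Branched rough paths \cite{Gub10} have only had the first description. They take values in the Butcher group, which has one coordinate for each rooted tree, and the iterated integrals of a smooth path never leave its geometric subgroup. Smooth approximation is therefore regarded as unavailable in the branched theory (see e.g.\ the introduction of \cite{CDLF}).

This gap matters for the \emph{branched signature model} of Ali and Feng \cite{AF25}, which uses the tree coordinates as features of a data stream. They note that no rule is available for computing these coordinates from a general signal, and they work with an extension of the signal to a higher dimension. Such extensions were constructed in \cite{HK15,BC19,BFT}, and an extension by quadratic variation is used for universal approximation in \cite{CKP}. Left-point sums need no extension, but they satisfy the quasi-shuffle identities \cite{DET} and so reach only a small part of the Butcher group. Lifts that violate these identities are built in \cite{BFT} by prescribing their correction terms. We ask whether one fixed integration rule, applied to ordinary $d$-dimensional signals, has every branched rough path as a limit.

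As a toy example, let $x$ be smooth and let a system react to its own state with a delay $\eps$,
\begin{equation}\label{eq:toy}
\dot y(t)=\sum_{i=1}^d f_i\big(y(t-\eps)\big)\,\dot x^i(t).
\end{equation}
With $x_0=0$, the Taylor expansion of $y$ contains the two integrals
\[
\int_0^t x_{r-\eps}^{\,i}\,x_{r-\eps}^{\,j}\,dx^l_r
\qquad\text{and}\qquad
\int_0^t\Big(\int_0^{r-\eps}x^{\,i}_{v-\eps}\,dx^j_v\Big)dx^l_r .
\]
For $\eps=0$, integration by parts expresses the first through integrals of the second kind. For $\eps>0$ it does not. We show that no relation at all survives the delay, even in the limit $\eps\to0$.

Several earlier results point in this direction. Without delay, oscillating approximations produce arbitrary Lie bracket drifts \cite{Sus91,FO09}. Delay, lead--lag sampling and inertia are known to produce It\^o corrections \cite{Pes13,FHL16,KPS04}. All of these corrections are Lie brackets or involve trees with two vertices. In control theory, a delay can make a driftless system with a single input accessible \cite{CLM13}. Finally, Butcher \cite{But72} showed that Runge--Kutta methods exhaust each truncated Butcher group. There the method varies with the target, whereas here the rule is fixed and only the signal varies.

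\textbf{Main results.}
We allow a distributed delay, replacing $y(t-\eps)$ in \eqref{eq:toy} by $\int y(t-\eps\rho)\,\mu(d\rho)$. Here $\mu$ is a probability measure on $[0,\infty)$ with finite moments. The expansion of the solution defines the \emph{lagged branched signature} $S^\eps$ of $x$. Let $\cL^\alpha(\mu)$ be the set of limits of $S^\eps$ as $\eps\to0$, taken along signals with $|\dot x^\eps|\le C\eps^{\alpha-1}$ and uniformly bounded $\alpha$-H\"older rough path norms. Along such signals, the solutions converge to those of the limiting rough differential equation, for all $C_b^\infty$ vector fields (Proposition~\ref{prop:limit}).

Our first result is Theorem~\ref{thm:main}. If $\mu$ is supported away from zero, as it is in \eqref{eq:toy}, then for every $\alpha\in(0,1)$
\[
\cL^\alpha(\mu)=\{\text{all $\alpha$-H\"older branched rough paths over }\RR^d\}.
\]
The approximation is exact on a grid of mesh proportional to $\eps$. The passage from such a grid to the limit follows the geodesic approximations of \cite{FV06}. The new ingredient is a Chow--Rashevskii theorem for the whole Butcher group, with only $d$ controls.

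We next determine which laws $\mu$ have this property. Theorem~\ref{thm:alt} shows that the only possible obstruction is a dissipation inequality, namely a generalized quadratic variation that can never decrease. In the range $1/4<\alpha\le1/2$, which covers the examples of \cite{AF25}, Theorem~\ref{thm:sine} makes the criterion explicit. Every branched rough path is a limit if and only if
\[
\int\sin(\omega\rho)\,\mu(d\rho)<0\qquad\text{for some }\omega>0.
\]
For $\alpha\le1/4$ this condition is still necessary, but we do not know whether it is sufficient.

Dissipation can be a severe restriction. Theorem~\ref{thm:inertia} shows that for $\eps\ddot z+\dot z=f(z)\dot x$ and $\alpha\le 1/2$, every limit in the above sense is a weakly geometric rough path with an It\^o correction. By contrast, the ordinary differential equation $(1+\eps\partial_t)^n\dot z=f(z)\dot x$ produces every $\alpha$-H\"older branched rough path once $n$ is large enough in terms of $\alpha$ and $d$. For $\alpha>1/4$, $n=3$ suffices.

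Section~\ref{sec:pre} fixes notation. Section~\ref{sec:model} introduces the lagged branched signature and proves the limit theorem. Section~\ref{sec:con} constructs the driving paths and classifies the laws. Section~\ref{sec:wz} treats Wong--Zakai limits and time series, and Section~\ref{sec:inertia} treats systems with inertia.

\section{Preliminaries}\label{sec:pre}

\subsection{Rooted trees and the Butcher group}
Fix $d\ge1$. Let $\cT$ be the set of rooted trees with vertices decorated by $\{1,\dots,d\}$, and let $\cF$ be the set of forests, including the empty forest $\one$. We write $|h|$ for the number of vertices of $h$ and $\sigma(h)$ for its number of automorphisms. The subscript in $\cT_N$ and $\cF_N$ means at most $N$ vertices. Every tree is uniquely of the form $[h]_i$, obtained by joining a forest $h$ to a new root decorated by $i$. The Connes--Kreimer algebra is the polynomial algebra over $\cT$, with the multiplicative coproduct determined by
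\begin{equation}\label{eq:cocycle}
\Delta[h]_i=[h]_i\otimes\one+(\mathrm{Id}\otimes[\,\cdot\,]_i)\Delta h .
\end{equation}

Its characters, restricted to $\cF_N$, form the Butcher group $\BB^N$ with product $g\star g'=(g\otimes g')\Delta$. We identify $\BB^N$ with $\RR^{\cT_N}$ through the values on trees, so that the unit $\one^*$ is the origin. Put
\[
|g|=\max_{\tau\in\cT_N}|g(\tau)|,\qquad \|g\|=\max_{\tau\in\cT_N}|g(\tau)|^{1/|\tau|},\qquad(\lambda\cdot g)(\tau)=\lambda^{|\tau|}g(\tau)\quad(\lambda\in\RR).
\]
The dilations $g\mapsto\lambda\cdot g$ are homomorphisms. Moreover $\|g\star g'\|\le C(\|g\|+\|g'\|)$ and $\|g^{-1}\|\le C\|g\|$.

The Lie algebra $\fg=\fg_1\oplus\dots\oplus\fg_N$ is graded by the number of vertices and has a basis $(\se_\tau)$ dual to the trees. We abbreviate $\se_i=\se_{\bullet_i}$ and $\se_{ij}=\se_{[\bullet_i]_j}$. The map $\exp:\fg\to\BB^N$ is a polynomial bijection with polynomial inverse. The geometric subgroup $\GG^N$ is the closed subgroup generated by $\exp\fg_1$.

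\begin{defn}
A \emph{bracket of degree $n\le N$} is a function $P=\ell\circ\log$ on $\BB^N$, where $\ell$ is a linear functional on $\fg$ that vanishes on $[\fg,\fg]$ and on $\fg_j$ for $j\ne n$.
\end{defn}

By the Baker--Campbell--Hausdorff formula, $P(g\star g')=P(g)+P(g')$. Also $P(\lambda\cdot g)=\lambda^nP(g)$. Brackets of degree $n$ are thus the primitive elements of degree $n$ of the Connes--Kreimer algebra. Those of degree two are the functions $\sum a_{ij}[g]^{ij}$ with $a$ symmetric, where
\[
[g]^{ij}=g(\bullet_i)g(\bullet_j)-g([\bullet_i]_j)-g([\bullet_j]_i).
\]
For the It\^o lift of a continuous semimartingale, $[g]$ is the quadratic variation.

The next lemma is the implicit function theorem, applied to $(\tilde E,g,c)\mapsto\tilde E(c)-g$ in finite dimensions.

\begin{lem}\label{lem:ift}
Let $E:\RR^{\cT_N}\to\BB^N$ be polynomial of degree at most $N$, with $E(0)=\one^*$ and $DE(0)$ invertible. There is $r\in(0,1]$ with the following property. If $\tilde E$ is polynomial of degree at most $N$, $\sup_{|c|\le1}|\tilde E-E|\le r$ and $|g|\le r$, then $\tilde E(c)=g$ has a solution with $|c|\le1$ and $D\tilde E(c)$ invertible. This solution can be chosen continuously in $(\tilde E,g)$.
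\end{lem}

\subsection{Branched rough paths}
Throughout, $T>0$, $\alpha\in(0,1)$, $N=\lfloor1/\alpha\rfloor$ and $\theta=(N+1)\alpha>1$. An \emph{$\alpha$-H\"older branched rough path} is a family $\bX_{st}\in\BB^N$, $0\le s\le t\le T$, such that
\[
\bX_{st}=\bX_{sr}\star\bX_{rt},\qquad\|\bX\|_\alpha:=\sup_{s<t}\|\bX_{st}\|/|t-s|^\alpha<\infty .
\]
It is \emph{weakly geometric} if it takes values in $\GG^N$.

Let $f_1,\dots,f_d\in C_b^\infty(\RR^m;\RR^m)$, meaning that they are bounded with all their derivatives. Define $f_{[\tau_1\cdots\tau_p]_i}=D^pf_i(f_{\tau_1},\dots,f_{\tau_p})$ and
\[
B_n(g,y)=y+\sum_{\tau\in\cT_n}\frac{g(\tau)}{\sigma(\tau)}f_\tau(y).
\]
We use the following standard result (\cite{Gub10,HK15}; see also \cite{BC19}). If $\|\bX\|_\alpha\le R$, the equation $dY=f(Y)\,d\bX$ has a flow $\Phi_{st}$ such that
\begin{equation}\label{eq:davie}
|\Phi_{st}(y)-B_N(\bX_{st},y)|\le C|t-s|^\theta,\qquad|\Phi_{st}(y)-\Phi_{st}(y')|\le C|y-y'|,
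\end{equation}
with $C=C(f,R,\alpha,T)$. By telescoping, any path $y$ and any partition $(t_j)$ of $[0,t]$ then satisfy
\begin{equation}\label{eq:fan}
|y_t-\Phi_{0t}(y_0)|\le C\sum_j\big|y_{t_{j+1}}-\Phi_{t_jt_{j+1}}(y_{t_j})\big|.
\end{equation}

\section{Lagged Branched Signature Model}\label{sec:model}

\subsection{Definition and basic properties}
A \emph{latency law} is a probability measure $\mu$ on $[0,\infty)$ with finite moments of all orders. It has \emph{dead time} if $\min\operatorname{supp}\mu>0$. Write
\[
K_\eps\varphi(t)=\int\varphi(t-\eps\rho)\,\mu(d\rho),\qquad k(t)=\mu((-\infty,t]),\qquad q(t)=1-k(t).
\]
An \emph{input} is a bounded measurable function $u:\RR\to\RR^d$, which stands for $\dot x$. A \emph{pulse} is a smooth input with compact support.

\begin{defn}
The \emph{lagged branched signature} of an input $u$ is the family of characters $S^\eps_{st}=S^\eps_{st}(u)$, $s,t\in\RR$, defined recursively by
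\[
S^\eps_{st}([h]_i)=\int_s^t\bar S^\eps_{sr}(h)\,u^i(r)\,dr .
\]
Here $\bar S^\eps_{sr}$ is the character whose value on a tree $\tau$ is $K_\eps[S^\eps_{s\,\cdot}(\tau)](r)$. We omit $\eps$ when $\eps=1$.
\end{defn}

These are tree expansions of Volterra type, as in \cite{BK23}; see \cite{HHPT} for the related Volterra signature. Our concern is the limit in which the kernel $k(\cdot/\eps)$ loses its memory.

Three properties are immediate. For $s\le t$, $S^\eps_{st}(u)$ depends only on $u|_{(-\infty,t]}$. It equals $\one^*$ if $u=0$ on $[s,t]$. It is invariant under time shifts and obeys the scaling relation
\begin{equation}\label{eq:scale}
S^\eps_{\eps s,\eps t}\big(\lambda\eps^{-1}u(\cdot/\eps)\big)=\lambda\cdot S_{st}(u).
\end{equation}

\begin{lem}\label{lem:basic}
Let $u$ and $u'$ be inputs.
\begin{enumerate}
\item $S^\eps_{st}=S^\eps_{sr}\star S^\eps_{rt}$ for all $s,r,t\in\RR$.
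\item $|S^\eps_{st}(\tau)|\le C_\tau\|u\|_\infty^{|\tau|}\,|t-s|\,(|t-s|+\eps)^{|\tau|-1}$ for all $s,t\in\RR$ and $\tau\in\cT$.
\item Suppose that $|u|,|u'|\le B$, $s\le t\le s+L$, and $u=u'$ on $[s-M,t]$. Then $|S_{st}(u)-S_{st}(u')|\le C(1+M)^{-2}$ in $\BB^N$, with $C=C(\mu,N,d,B,L)$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Suppose that the identity holds on $\cT_n$. For a tree $\tau$, the value $(g\star g')(\tau)$ is affine in the tree values of $g'$, by \eqref{eq:cocycle}. Averaging therefore gives $\bar S^\eps_{sv}=S^\eps_{sr}\star\bar S^\eps_{rv}$ on $\cT_n$. The same then holds on $\cF_n$, since both sides are characters. For $h\in\cF_n$ we get
\[
S^\eps_{st}([h]_i)=S^\eps_{sr}([h]_i)+\int_r^t(S^\eps_{sr}\otimes\bar S^\eps_{rv})(\Delta h)\,u^i(v)\,dv=(S^\eps_{sr}\otimes S^\eps_{rt})(\Delta[h]_i).
\]

(2) Put $w(r)=|r-s|+\eps$. Then $K_\eps(w^n)\le w^n\int(1+\rho)^n\mu(d\rho)$ and $|\int_s^tw^n|\le|t-s|\,w(t)^n$. The bound follows by induction.

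(3) We may assume that $u=u'$ on $[s-M,\infty)$. With $\eps=1$, this gives $|u-u'|\le2B(1+M)^{-2}w^2$ on $\RR$. The coordinate $S_{st}(\tau)$ is multilinear in the inputs placed at the vertices of $\tau$. Replace $u$ by $u'$ one vertex at a time, and apply the two estimates used in (2).
\end{proof}

For an input with compact support, we write $S(u)=S_{st}(u)$, where $[s,t]$ is any interval containing the support. By Fubini's theorem, a forest $h$ with decorations $(i_v)$ satisfies
\begin{equation}\label{eq:kernel}
S(u)(h)=\int F_h(\mathbf t)\prod_vu^{i_v}(t_v)\,d\mathbf t,\qquad F_h(\mathbf t)=\prod_{v\text{ a child of }v'}k(t_{v'}-t_v).
\end{equation}

\subsection{Limit theorem for delay equations}
For an input $u$ that vanishes on $(-\infty,0]$, consider
\begin{equation}\label{eq:delay}
\dot y(t)=\sum_{i=1}^df_i\big(K_\eps y(t)\big)\,u^i(t),\qquad y(t)=y_0\ \text{ for }t\le0.
\end{equation}
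For $f\in C_b^\infty$ this equation has a unique solution, by Picard iteration.

\begin{defn}\label{def:adm}
Let $\eps\to0$ along a sequence in $(0,1]$. A family of inputs $u^\eps$ vanishing on $(-\infty,0]$ is \emph{admissible} if
\[
\sup_\eps\eps^{1-\alpha}\|u^\eps\|_\infty<\infty,\qquad\sup_\eps\|S^\eps(u^\eps)\|_\alpha<\infty .
\]
It \emph{converges to $\bX$} if $S^\eps_{st}(u^\eps)\to\bX_{st}$ in $\BB^N$, uniformly in $0\le s\le t\le T$. The set of all such limits is $\cL^\alpha(\mu)$.
\end{defn}

The first bound is the one satisfied by the derivative of an $\alpha$-H\"older path mollified at scale $\eps$. By the Arzel\`a--Ascoli theorem, every admissible family has a convergent subsequence, and every limit is an $\alpha$-H\"older branched rough path.

\begin{prop}\label{prop:limit}
Let $(u^\eps)$ be admissible and converge to $\bX$. For all $m$, all $f_i\in C_b^\infty(\RR^m;\RR^m)$ and all $y_0$, the solutions $y^\eps$ of \eqref{eq:delay} converge uniformly on $[0,T]$ to the solution $Y$ of $dY=f(Y)\,d\bX$, $Y_0=y_0$. If, for a fixed $\kappa>0$, $S^\eps_{st}=\bX_{st}$ whenever $s,t\in\kappa\eps\mathbb Z\cap[0,T]$, then $\|y^\eps-Y\|_\infty\le C\eps^{\theta-1}$.
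\end{prop}

\begin{proof}
Fix $s$, write $y=y^\eps$, and put $\varrho_t=\|u^\eps\|_\infty(|t-s|+\eps)$. We claim that
\begin{equation}\label{eq:local}
|y_t-B_n(S^\eps_{st},y_s)|\le C_n\varrho_t^{\,n+1}\qquad(t\in\RR,\ n\ge0),
\end{equation}
with $C_n$ independent of $s$ and $\eps$. The case $n=0$ is clear. Assume the claim for $n$ and apply $K_\eps$. This gives $K_\eps y(r)=B_n(\bar S^\eps_{sr},y_s)+O(\varrho_r^{n+1})$, where $\bar S^\eps_{sr}(h)=O(\varrho_r^{|h|})$. Hence
\[
f_i(K_\eps y(r))=\sum_{h\in\cF_n}\frac{\bar S^\eps_{sr}(h)}{\sigma([h]_i)}f_{[h]_i}(y_s)+O(\varrho_r^{\,n+1}).
\]
For $\varrho_r\le1$ this is Taylor's formula at $y_s$, as in \cite[Section III.1]{HLW}. For $\varrho_r>1$ it holds because every term is $O(\varrho_r^n)$. Multiplying by $u^{\eps,i}(r)$, summing over $i$ and integrating proves the claim for $n+1$.

Let $Y^\eps$ solve the rough differential equation driven by $S^\eps$. By \eqref{eq:local} and \eqref{eq:davie}, $y^\eps$ differs from the flow of $S^\eps$ by $O(\eps^\theta)$ over any step of length at most $\eps$. So \eqref{eq:fan} gives $\|y^\eps-Y^\eps\|_\infty\le C\eps^{\theta-1}$. Next apply \eqref{eq:davie} to both $S^\eps$ and $\bX$, on a grid of mesh $\eta\le T$. Then \eqref{eq:fan} gives
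\[
\|Y^\eps-Y\|_\infty\le C\eta^{\theta-1}+C\eta^{-1}\sup_{s,t}|S^\eps_{st}-\bX_{st}|.
\]
Let $\eps\to0$ and then $\eta\to0$.

For the last statement, compare $y^\eps$ directly with the flow of $\bX$ on the grid $\kappa\eps\mathbb Z$. Each complete step contributes $O(\eps^\theta)$, and the final incomplete step contributes $O(\eps^\alpha)$. Since $\theta-1\le\alpha$, the bound follows.
\end{proof}

\section{Construction of the driving path}\label{sec:con}

\begin{defn}
A latency law is \emph{controllable at level $N$} if there are $L>0$ and an affine map $c\mapsto u_c$ from $\RR^{\cT_N}$ to $C_c^\infty((0,L);\RR^d)$ such that $E(c)=S(u_c)$ satisfies $E(0)=\one^*$ and $DE(0)$ is invertible.
\end{defn}

The map $E$ is polynomial of degree at most $N$, so Lemma~\ref{lem:ift} applies to it.

\subsection{Explicit construction for laws with dead time}
During an interval shorter than the dead time, the signature responds linearly to the input. We use one such interval for each level. The input on that interval makes the integrands for the next interval linearly independent.

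\begin{prop}[Chow--Rashevskii theorem for the Butcher group]\label{prop:chow}
Let $a=\min\operatorname{supp}\mu>0$ and $N\ge1$. There is an affine map $c\mapsto u_c\in C_c^\infty((0,Na);\RR^d)$ with $S(u_c)(\tau)=c_\tau$ for all $\tau\in\cT_N$. In particular, $\mu$ is controllable at every level.
\end{prop}

\begin{proof}
For a pulse $u$ supported in $(0,\infty)$, put $\varphi_h(t)=\bar S_{0t}(h)$. These functions are continuous and multiplicative in $h$, and
\begin{equation}\label{eq:phi}
\varphi_{[h]_i}(t)=\int_0^\infty k(t-r)\,\varphi_h(r)\,u^i(r)\,dr .
\end{equation}
We have $k=0$ on $(-\infty,a)$ and $k>0$ on $(a,\infty)$. In particular, the restriction of $\varphi_h$ to $(-\infty,t]$ depends only on $u|_{[0,t-a]}$. Let $W_n=(na,(n+1)a)$. We prove the following by induction.

\smallskip
$(H_n)$ \emph{For every finite family of nonempty open subintervals of $W_n$, there is a pulse supported in $(0,na)$ for which the functions $\varphi_h$, $h\in\cF_n$, are linearly independent on each of these subintervals.}
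\smallskip

For $n=0$ take $u=0$, since the only function is $\varphi_\one=1$. Assume $(H_n)$ and let a family of subintervals of $W_{n+1}$ be given. Choose $D=\#\cF_{n+1}$ times in each subinterval, all distinct, and list them as $t_1<\dots<t_p$. Put $t_0=(n+1)a$, and let $u$ be given by $(H_n)$ for the intervals
\[
I_j=(t_{j-1}-a,\;t_j-a)\subset W_n,\qquad 1\le j\le p.
\]
Replace $u$ by $u+v$ with $v\in C_c^\infty(W_n;\RR^d)$. This does not change any $\varphi_h$ on $(-\infty,(n+1)a]$. By \eqref{eq:phi}, it therefore changes $\varphi_{[h]_i}(t_j)$ by exactly
\begin{equation}\label{eq:linear}
\int_{W_n}k(t_j-r)\,\varphi_h(r)\,v^i(r)\,dr .
\end{equation}

The functions $r\mapsto k(t_j-r)\varphi_h(r)$, for $1\le j\le p$ and $h\in\cF_n$, are linearly independent in $L^1(W_n)$. Indeed, suppose that a nontrivial combination vanishes, and let $j$ be the largest index with a nonzero coefficient. On $I_j$ we have $k(t_j-r)>0$ and $k(t_l-r)=0$ for all $l<j$. So the $\varphi_h$ are dependent on $I_j$, which is a contradiction.

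It follows that $v$ can be chosen to give the quantities \eqref{eq:linear} arbitrary values. We can thus prescribe the $p$ points $(\varphi_\tau(t_j))_{\tau\in\cT_{n+1}}$ freely. The forests in $\cF_{n+1}$ are $D$ distinct monomials on $\RR^{\cT_{n+1}}$, so there are $D$ points at which their evaluation matrix is invertible. Prescribe these points at the $D$ times in each subinterval. Then $u+v$ proves $(H_{n+1})$.

Finally, let $u$ be given by $(H_{N-1})$ for the interval $W_{N-1}$. For $v\in C_c^\infty(W_{N-1};\RR^d)$ and $h\in\cF_{N-1}$,
\[
S(u+v)([h]_i)=S(u)([h]_i)+\int_{W_{N-1}}\varphi_h(r)\,v^i(r)\,dr ,
\]
where $\varphi_h$ does not depend on $v$. This affine map from $v$ to $\RR^{\cT_N}$ is onto. An affine right inverse gives $u_c$.
\end{proof}

\subsection{From pulses to rough paths}

\begin{prop}\label{prop:real}
Let $\mu$ be controllable at level $N$. There are constants $\kappa$ and $C$, depending only on $\mu,\alpha,d$, with the following property. For every $\alpha$-H\"older branched rough path $\bX$ and every $\eps\in(0,1]$, there is a pulse $u^\eps$ supported in $(0,\infty)$ such that
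\[
\|u^\eps\|_\infty\le C\|\bX\|_\alpha\,\eps^{\alpha-1},\qquad\|S^\eps(u^\eps)\|_\alpha\le C\|\bX\|_\alpha,
\]
and $S^\eps_{st}(u^\eps)=\bX_{st}$ for $s,t\in\kappa\eps\mathbb Z\cap[0,T]$. The family $(u^\eps)$ is admissible and converges to $\bX$.
\end{prop}

\begin{proof}
Let $u_c$, $L$ and $E$ witness controllability, and let $r$ be given by Lemma~\ref{lem:ift}. Put $B=\max_{|c|\le1}\|u_c\|_\infty$. Choose $M$ so large that the bound in Lemma~\ref{lem:basic}(3) is at most $r$. Set
\[
\kappa=L+M,\qquad\eta=\kappa\eps,\qquad R=\|\bX\|_\alpha,\qquad\lambda=R\eta^\alpha/r .
\]
We may assume that $R>0$, and we extend $\bX$ by $\bX_{st}=\bX_{s\wedge T,t\wedge T}$. The elements $g_j=\lambda^{-1}\cdot\bX_{j\eta,(j+1)\eta}$ satisfy $|g_j|\le r$.

We build $w=\sum_{0\le j\le T/\eta}u_{c_j}(\cdot-j\kappa)$ by choosing $c_0,c_1,\dots$ in turn, each with $|c_j|\le1$. Given the earlier choices,
\[
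\tilde E(c_j):=S_{j\kappa,(j+1)\kappa}(w)=S_{j\kappa,j\kappa+L}(w)
\]
is a polynomial in $c_j$ of degree at most $N$. On $[j\kappa-M,j\kappa+L]$ the input $w$ agrees with $u_{c_j}(\cdot-j\kappa)$. Hence $|\tilde E-E|\le r$ on the unit ball, and we can solve $\tilde E(c_j)=g_j$.

Put $u^\eps=\lambda\eps^{-1}w(\cdot/\eps)$. It satisfies the stated uniform bound. By \eqref{eq:scale} and Lemma~\ref{lem:basic}(1), $S^\eps$ agrees with $\bX$ on the grid. If $|t-s|\le\eta$ and $n=|\tau|\le N$, then Lemma~\ref{lem:basic}(2) gives
\[
|S^\eps_{st}(\tau)|\le CR^n\,|t-s|\,\eps^{n\alpha-1}\le C'R^n|t-s|^{n\alpha},
\]
because $n\alpha\le1$. If $|t-s|>\eta$, let $s'$ and $t'$ be the first and last grid points in $[s,t]$. Then $S^\eps_{st}=S^\eps_{ss'}\star\bX_{s't'}\star S^\eps_{t't}$. This proves the H\"older bound, and it also shows that $|S^\eps_{st}-\bX_{st}|=O(\eps^\alpha)$ uniformly.
\end{proof}

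Propositions \ref{prop:limit}, \ref{prop:chow} and \ref{prop:real} together give our first main result.

\begin{thm}\label{thm:main}
Let $\alpha\in(0,1)$ and let $\mu$ be a latency law with dead time, for instance $\mu=\delta_1$. Then $\cL^\alpha(\mu)$ is the set of all $\alpha$-H\"older branched rough paths over $\RR^d$. Moreover, for each such path $\bX$ there are smooth inputs $u^\eps:\RR\to\RR^d$, $\eps\in(0,1]$, that serve all equations at once. For every $m$, all $f_i\in C_b^\infty(\RR^m;\RR^m)$ and every $y_0$, the solutions of \eqref{eq:delay} and of $dY=f(Y)\,d\bX$, $Y_0=y_0$, satisfy
\[
\sup_{t\le T}|y^\eps_t-Y_t|\le C\eps^{(\lfloor1/\alpha\rfloor+1)\alpha-1},
\]
with $C$ independent of $\eps$.
\end{thm}

\begin{rem}\label{rem:adapted}
The inputs can be made non-anticipating. Let block $j\ge1$ reproduce the previous increment $\bX_{(j-1)\eta,j\eta}$, and let block $0$ reproduce $\one^*$. On block $j$ use the amplitude $\lambda_j=(1+R_j)\eta^\alpha/r$, where $R_j$ is the H\"older norm of $\bX$ on $[0,j\eta]$. Since $\lambda_j$ is nondecreasing, the earlier pulses are still bounded by $B$ after division by $\lambda_j$, and the same proof applies. The resulting family is admissible and converges to $\bX$. The restriction $u^\eps|_{[0,t]}$ is a measurable function of $\bX|_{[0,t]}$.
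\end{rem}

\subsection{General latency laws}
Call $\mu$ \emph{dissipative at level $N$} if some nonzero bracket $P$ of degree at most $N$ satisfies $P(S(u))\ge0$ for every pulse $u$. This includes the case where $P$ vanishes on all pulses.

\begin{thm}\label{thm:alt}
Let $\alpha\in(0,1)$ and $N=\lfloor1/\alpha\rfloor$. For a latency law $\mu$, the following are equivalent.
\begin{enumerate}
\item $\cL^\alpha(\mu)$ contains every $\alpha$-H\"older branched rough path.
\item $\mu$ is not dissipative at level $N$.
\item $\mu$ is controllable at level $N$.
\end{enumerate}
If $\mu$ is dissipative with bracket $P$, then $t\mapsto P(\bX_{0t})$ is nondecreasing for every $\bX\in\cL^\alpha(\mu)$.
\end{thm}

The implication (2)$\Rightarrow$(3) is modelled on the fact that proper subsemigroups of nilpotent Lie groups with nonempty interior lie in half-spaces \cite{HHL}. Dilations allow a direct proof here.

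\begin{proof}
The implication (3)$\Rightarrow$(1) is Proposition~\ref{prop:real}.

\emph{(1)$\Rightarrow$(2).} Let $P=\ell\circ\log\ne0$ have degree $n\le N$ and be nonnegative on pulses. By \eqref{eq:kernel} and mollification, it is nonnegative on all inputs with compact support. Let $|u|\le1$, $s<t$, and $u'=u1_{[s,t]}$. Cut $[s,t]$ into the pieces $[s+j,(s+j+1)\wedge t]$. By Lemma~\ref{lem:basic}(3), the values of $P$ for $u$ and for $u'$ on the $j$-th piece differ by at most $C(1+j)^{-2}$. Since $P$ is additive,
\[
P(S_{st}(u))\ge P(S(u'))-C\ge-C,
\]
with $C$ independent of $s$ and $t$. For an admissible family, \eqref{eq:scale} now gives $P(S^\eps_{st}(u^\eps))\ge-C\eps^{n\alpha}$. So every limit satisfies $P(\bX_{st})\ge0$, which is the last assertion of the theorem.

Choose $\xi\in\fg_n$ with $\ell(\xi)<0$. Then $\bX_{st}=\exp((t-s)\xi)$ is an $\alpha$-H\"older branched rough path, because $n\alpha\le1$. It does not belong to $\cL^\alpha(\mu)$.

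\emph{(2)$\Rightarrow$(3).} Let $\Sigma_n\subset\BB^n$ be the set of finite products of elements $S(u)$, where $u$ ranges over pulses. It contains the unit and is closed under products and dilations. We show by induction that $\Sigma_n=\BB^n$ for $n\le N$, starting from the trivial group $\BB^0$.

Work in $\BB^n$, where $\fg_n$ is central and $\exp\fg_n$ is the kernel of the projection to $\BB^{n-1}$. The set
\[
\mathcal C=\{\xi\in\fg_n:\exp\xi\in\Sigma_n\}
\]
is a convex cone. By the induction hypothesis, it suffices to prove that $\mathcal C=\fg_n$. Suppose not. Then there is a nonzero linear functional $\ell$ on $\fg_n$ with $\ell\ge0$ on $\mathcal C$.

Let $\zeta\in\fg_j$ with $j<n$. By the induction hypothesis, $\exp(\zeta+\xi)\in\Sigma_n$ for some $\xi\in\fg_n$. For every integer $p\ge1$,
\[
\big(p^{-1/j}\cdot\exp(\zeta+\xi)\big)^{\star p}=\exp\big(\zeta+p^{1-n/j}\xi\big)\in\Sigma_n ,
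\]
and $p^{1-n/j}\to0$. The elements $\exp\zeta$ of this form generate the subgroup $\exp\mathfrak h$, where
\[
\mathfrak h=\fg_1\oplus\dots\oplus\fg_{n-1}\oplus([\fg,\fg]\cap\fg_n).
\]
Taking products, we obtain the following statement:
\begin{equation}\label{eq:cheap}
\text{for each }\zeta\in\mathfrak h\text{ there are }\xi_p\to0\text{ in }\fg_n\text{ with }\exp(\zeta+\xi_p)\in\Sigma_n .
\end{equation}

Applied to $\pm\zeta\in[\fg,\fg]\cap\fg_n$, this shows that $\ell$ vanishes on $[\fg,\fg]\cap\fg_n$. Extend $\ell$ by zero in the lower degrees. Then $P=\ell\circ\log$ is a nonzero bracket of degree $n$. Let $g=\exp(\zeta+\xi)\in\Sigma_n$, with $\zeta\in\fg_1\oplus\dots\oplus\fg_{n-1}$ and $\xi\in\fg_n$. Applying \eqref{eq:cheap} to $-\zeta$ and multiplying by $g$, we find $\xi+\xi_p\in\mathcal C$. Hence $P(g)=\ell(\xi)\ge0$, which contradicts (2). This proves that $\Sigma_N=\BB^N$.

For each $\tau\in\cT_N$, write $\exp(\se_\tau)$ and $\exp(-\se_\tau)$ as products of signatures of pulses. Multiply the pulses in the first product by $1+c_\tau$, and list all the pulses in order. The product of their signatures is
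\[
\Pi(c)=\prod_{\tau\in\cT_N}\exp\big(((1+c_\tau)^{|\tau|}-1)\,\se_\tau\big).
\]
This map is polynomial of degree at most $N$, with $\Pi(0)=\one^*$ and $D\Pi(0)$ invertible. Place the pulses one after another in $(0,\infty)$, separated by gaps of length $M$. The result is a pulse $u_c$ that is affine in $c$. By Lemma~\ref{lem:basic}(1) and (3), $S(u_c)\to\Pi(c)$ uniformly for $|c|\le1$ as $M\to\infty$. For large $M$, Lemma~\ref{lem:ift} gives a point $c_*$ at which $S(u_{c})$ equals $\one^*$ and has an invertible differential. The family $c\mapsto u_{c_*+c}$ proves (3).
\end{proof}

\begin{cor}\label{cor:open}
For fixed $N$ and $d$, the laws that are controllable at level $N$ form an open and dense set of latency laws in the weak topology.
\end{cor}

\begin{proof}
Shifting a law slightly to the right gives it dead time, which proves density. For openness, let $u_c$ witness the controllability of $\mu$. For $|c|\le1$, the functions $t\mapsto S_{0t}(u_c)(\tau)$ are bounded and Lipschitz on $\RR$, with constants independent of the law. By induction on $\tau$, replacing $\mu$ by $\mu'$ changes them by at most a constant times the bounded Lipschitz distance between $\mu$ and $\mu'$. Now apply Lemma~\ref{lem:ift}.
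\end{proof}

\subsection{An explicit criterion for $\alpha>1/4$}
Write $s_\mu(\omega)=\int\sin(\omega\rho)\,\mu(d\rho)$.

\begin{thm}\label{thm:sine}
Let $1/4<\alpha\le1/2$ and let $\mu$ be a latency law. Then $\cL^\alpha(\mu)$ contains every $\alpha$-H\"older branched rough path if and only if $s_\mu(\omega)<0$ for some $\omega>0$. The condition is necessary for all $\alpha\le1/2$.
\end{thm}

\begin{proof}
By \eqref{eq:kernel},
\[
[S(u)]^{ij}=\iint q(|t-s|)\,u^i(s)\,u^j(t)\,ds\,dt,
\]
and the Fourier transform of $q(|\cdot|)$ is $2s_\mu(\omega)/\omega$. If $s_\mu\ge0$ on $(0,\infty)$, then $\tr[S(u)]\ge0$ for all pulses. So $\mu$ is dissipative at every level $N\ge2$, and Theorem~\ref{thm:alt} gives necessity.

Conversely, suppose that $s_\mu$ is negative somewhere on $(0,\infty)$. Then $\mu\ne\delta_0$, so $s_\mu(\omega)>0$ for small $\omega>0$. Let $P$ be a bracket of degree at most $3$ that is nonnegative on pulses. We show that $P=0$.

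\emph{Degree two.} Write $P(g)=\sum a_{ij}[g]^{ij}$. For a vector $b\in\RR^d$ and a scalar pulse $w$,
\[
P(S(wb))=\frac{b^{\top}ab}{\pi}\int_\RR\frac{s_\mu(\omega)}{\omega}\,|\hat w(\omega)|^2\,d\omega .
\]
The integral takes both signs as $w$ varies. Hence $b^\top ab=0$ for all $b$, and $a=0$.

\emph{Odd degree.} Replacing $u$ by $-u$ shows that $P$ vanishes on all pulses. In degree one this gives $P=0$. In degree three, write $P=\sum_hp_hh$ as a combination of forests, and suppose that $p_{h_0}\ne0$. Let $i_1,i_2,i_3$ be the decorations of $h_0$. Take $u=\sum_{v=1}^3\lambda_vw_vb_{i_v}$, where the $w_v$ are scalar pulses and $(b_i)$ is the standard basis of $\RR^d$. Extracting the coefficient of $\lambda_1\lambda_2\lambda_3$ in \eqref{eq:kernel} gives
\[
\sum_\beta c_\beta F_\beta(t_1,t_2,t_3)=0\qquad\text{almost everywhere.}
\]
The sum runs over the sixteen rooted forests $\beta$ on the vertex set $\{1,2,3\}$. The coefficient is $c_\beta=\sigma(h)p_h$, where $h$ is $\beta$ with $v$ decorated by $i_v$. We show that every $c_\beta$ is zero, which is a contradiction.

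Let $(i,j,l)$ be a permutation of $(1,2,3)$. Denote by $c_\varnothing$ the coefficient of the forest with no edges, and by $c_{ij}$ that of the forest whose only edge makes $i$ a child of $j$. Denote by $c_{ijl}$ the coefficient of the chain with leaf $i$ and root $l$, and by $c_l$ that of the tree in which $l$ has two children. Restrict to $t_i<t_j<t_l$, and put $x=t_j-t_i$ and $y=t_l-t_j$. Then
\[
c_\varnothing+c_{ij}k(x)+c_{jl}k(y)+c_{il}k(x+y)+c_{ijl}k(x)k(y)+c_lk(y)k(x+y)=0 .
\]
By right continuity, this holds for all $x,y\ge0$. Substitute $k=1-q$, and let both $x$ and $y$, then only $y$, and then only $x$ tend to infinity. Since $q(0)>0$, we find that the six coefficients sum to zero and that
\begin{equation}\label{eq:coef}
c_{ij}=-c_{ijl},\qquad c_{jl}+c_l=-c_{ijl}.
\end{equation}
Exchanging $i$ and $j$ gives $c_{il}+c_l=-c_{jil}$. What remains of the identity is
\begin{equation}\label{eq:func}
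c_{ijl}\,q(x)q(y)+c_{jil}\,q(x+y)+c_l\,q(y)q(x+y)=0\qquad(x,y\ge0).
\end{equation}

Suppose first that $q$ takes only one positive value on $[0,\infty)$, so that $q=q(0)1_{[0,\rho_0)}$ there. Taking $x=y=2\rho_0/3$ shows that all chain coefficients vanish. Then $x=y=0$ gives $c_l=0$.

Otherwise, set $x=0$ in \eqref{eq:func} and use two different positive values of $q(y)$. This gives $c_l=0$ and $c_{jil}=-q(0)c_{ijl}$. If $c_{ijl}\ne0$, exchanging $i$ and $j$ gives $q(0)=1$, and \eqref{eq:func} becomes $q(x+y)=q(x)q(y)$. Then $\mu$ is exponential. But an exponential law has $s_\mu>0$ on $(0,\infty)$, contrary to our assumption.

So all $c_{ijl}$ and $c_l$ vanish in both cases. By \eqref{eq:coef} so do all $c_{ij}$, and then so does $c_\varnothing$. Theorem~\ref{thm:alt} completes the proof.
\end{proof}

\begin{example}
The law $(\delta_0+\delta_1)/2$ has no dead time, but it satisfies the criterion. The uniform law on $[0,1]$ does not, since $s_\mu(\omega)=(1-\cos\omega)/\omega$.
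\end{example}

\section{Application I: Wong--Zakai limits and time series}\label{sec:wz}

\subsection{Arbitrary tree corrections}
The following result extends the Lie bracket corrections of \cite{Sus91,FO09} to all rooted trees.

\begin{cor}\label{cor:wz}
Let $\mu$ have dead time and let $B$ be a Brownian motion in $\RR^d$. Let $(a_\tau)$ be finitely many real numbers, indexed by trees with at least two vertices. There are smooth adapted processes $x^\eps$, converging to $B$ uniformly on $[0,T]$ almost surely, with the following property. For all $f\in C_b^\infty$ and all $y_0$, the solutions of \eqref{eq:delay} with $u=\dot x^\eps$ converge uniformly on $[0,T]$, almost surely, to the solution of
\[
dY=\sum_if_i(Y)\circ dB^i+\sum_\tau a_\tau f_\tau(Y)\,dt,\qquad Y_0=y_0 .
\]
\end{cor}

\begin{proof}
We use the translation theorem of \cite[Section 5]{BCFP}. The Stratonovich lift of $(t,B_t)$ can be translated in the time direction by any finite combination of trees. The result is an adapted branched rough path of some deterministic positive H\"older exponent. Equations driven by it acquire the corresponding combination of the $f_\tau$ as a drift. Choose the combination that gives $\sum a_\tau f_\tau$, and discard the trees that contain the time label. This gives a branched rough path above $B$ that drives the stated equation. Apply Remark~\ref{rem:adapted} and Proposition~\ref{prop:limit}.
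\end{proof}

Theorem~\ref{thm:main} applies in the same way to any branched lift of a fractional Brownian motion, for any Hurst index. The approximations are designed for the chosen lift. We do not claim that they are Gaussian.

\begin{example}
Take $d=1$, $\mu=\delta_1$, $\alpha=1/3$, and $U(t)=\cos\pi t+\sin2\pi t$. Let $u^\eps(t)=\eps^{-2/3}U'(t/\eps)$ for $t>0$, so that the signal tends to zero uniformly. We have $U(t+1)=U(t-1)$ and
\[
\int_0^2U(t-1)U'(t)\,dt=0,\qquad\int_0^2U(t-1)^2U'(t)\,dt=2\pi .
\]
After the first two periods, the signature of $U'$ over each period therefore vanishes in degrees one and two. It equals $2\pi$ on $[\bullet\bullet]$ and, by an integration by parts, $-2\pi$ on $[[\bullet]]$. The estimates at the end of the proof of Proposition~\ref{prop:real} show that the family is admissible and convergent. The solutions of \eqref{eq:toy} converge to the solution of
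\[
\dot Y=\tfrac\pi2\,D^2f(f,f)(Y)-\pi\,(Df\,Df\,f)(Y).
\]
Without delay, the limit would be constant.
\end{example}

\subsection{Branched signatures of time series}
For a time series $x_0,x_1,\dots$ in $\RR^d$ and an integer lag $p\ge0$, define characters by $s_j=\one^*$ for $j\le0$ and
\[
s_{j+1}([h]_i)=s_j([h]_i)+s_{j-p}(h)\,(x^i_{j+1}-x^i_j).
\]
The cost is a bounded number of operations per tree and per observation. For $p=0$ these are the left-point sums, which obey the quasi-shuffle identities.

\begin{cor}
There is $p_0(N,d)$ such that, for $p\ge p_0$, every element of $\BB^N$ equals $s_{Np}$ for some time series $x_0,\dots,x_{Np}$. In particular, distinct coefficient vectors $(\ell_h)_{h\in\cF_N}$ give distinct branched signature models $x\mapsto\sum_h\ell_h\,s_{Np}(h)$.
\end{cor}

\begin{proof}
Take $u_c$ from Proposition~\ref{prop:chow} for $\mu=\delta_1$, and put $x_j=\int_0^{j/p}u_c$. The integrands defining $S_{0t}(u_c)$ are bounded and Lipschitz, uniformly for $|c|\le1$. Induction on trees therefore gives $s_j=S_{0,j/p}(u_c)+O(1/p)$ for $j\le Np$. By Lemma~\ref{lem:ift}, the values of $s_{Np}$ cover a neighborhood of $\one^*$ when $p$ is large. Rescaling $x$ then covers $\BB^N$. The last assertion holds because distinct forests are distinct monomials on $\BB^N$.
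\end{proof}

\section{Application II: systems with inertia}\label{sec:inertia}

Let $\mu_n$ be the Gamma law with density $\rho^{n-1}e^{-\rho}/(n-1)!$. For this law, $z=K_\eps y$ turns \eqref{eq:delay} into the ordinary differential equation
\begin{equation}\label{eq:filter}
(1+\eps\partial_t)^n\,\dot z=\sum_if_i(z)\,u^i ,
\end{equation}
started at rest. For admissible inputs $|z-y|\le C\eps^\alpha$, so $z$ and $y$ have the same limits.

\subsection{Small mass}
The case $n=1$ is Newton's equation with mass $\eps$ and unit friction. It\^o corrections for this equation are classical when the input is colored noise \cite{KPS04}. We show that no admissible input produces any other non-geometric term.

\begin{thm}\label{thm:inertia}
Let $0<\alpha\le1/2$ and $\bX\in\cL^\alpha(\mu_1)$. Then $A_{st}=[\bX_{st}]$ is positive semidefinite. There is a weakly geometric $\alpha$-H\"older rough path $\bZ$ such that, in tree coordinates,
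\begin{equation}\label{eq:ito}
\bX_{st}=\bZ_{st}-\tfrac12\sum_{i,j}A^{ij}_{st}\,\se_{ij}+O\big(|t-s|^\alpha\tr A_{st}\big).
\end{equation}
\end{thm}

The remainders in \eqref{eq:ito} sum to zero along partitions with vanishing mesh. By \eqref{eq:davie}, the limiting equation is therefore
\[
dY=f(Y)\,d\bZ-\tfrac12\sum_{i,j}(Df_j\,f_i)(Y)\,dA^{ij},
\]
in the sense of local expansions.

\begin{proof}
Let $(u^\eps)$ be admissible and converge to $\bX$. We sum over repeated indices and write $\|\cdot\|_2$ for the norm of $L^2(0,T)$. Regard $S_t=S^\eps_{0t}$ and $\bar S_t=\bar S^\eps_{0t}$ as paths in $\RR^{\cT_N}$. They vanish for $t\le0$, and they are bounded on $[0,T]$ uniformly in $\eps$.

Let $V_i(g)=g\star\se_i$ be the left-invariant vector field of $\se_i$. By \eqref{eq:cocycle}, its coordinate at $[h]_j$ is $g(h)$ if $j=i$ and zero otherwise. The same formula shows that $DV_j\,V_i$ is the left-invariant vector field of $\se_{ij}$. The definition of the signature now reads
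\[
\dot S=V_i(\bar S)\,u^{\eps,i},\qquad\eps\dot{\bar S}+\bar S=S .
\]
Let $x$ and $\bar x$ be the first levels of $S$ and $\bar S$. Put $w=x-\bar x=\eps\dot{\bar x}$, so that $|w|\le C\eps^\alpha$.

\emph{Step 1: the energy bound.} Since $dx=dw+\eps^{-1}w\,dt$,
\[
[S_t]^{ij}=\int_0^t(w^i\,dx^j+w^j\,dx^i)=w^i_tw^j_t+A^{\eps,ij}_t,\qquad A^{\eps}_t:=\frac2\eps\int_0^tw\otimes w\,dr .
\]
Hence $A^\eps_t\to A_{0t}$ uniformly. It follows that $A_{st}$ is positive semidefinite and that $\|w\|_2^2\le C\eps$.

\emph{Step 2: reduction to an equation without memory.} Put $W=S-V_i(\bar S)w^i$ and $v=W-\bar S$. Then $W_t\to\bX_{0t}$ uniformly, and $\eps\dot{\bar S}=v+V_i(\bar S)w^i$. Differentiating gives
\[
\dot W=V_i(\bar S)\dot{\bar x}^i-\eps^{-1}G,\qquad\eps\dot v+v=-G,\qquad\text{where }G=DV_j(\bar S)\big(v+V_i(\bar S)w^i\big)w^j .
\]
Thus $v=-K_\eps G$, and $\|v\|_2\le\|G\|_2\le C\eps^\alpha(\|v\|_2+\|w\|_2)$. For small $\eps$ we obtain $\|v\|_2\le C\eps^\alpha\|w\|_2$.

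In the equation for $W$, replace $\bar S$ by $W$ and drop the term of $G$ that contains $v$. The error is at most $C\eps^{-1}|v||w|$, whose integral is at most $C\eps^{\alpha-1}\|w\|_2^2\le C\eps^\alpha$. Therefore
\[
dW=W\star(\se_i\,d\bar x^i+d\beta^\eps),\qquad\beta^\eps=-\tfrac12A^{\eps,ij}\se_{ij}+r^\eps ,
\]
where $r^\eps$ is a $\fg$-valued path starting at zero, with total variation $O(\eps^\alpha)$. The paths $\beta^\eps$ have uniformly bounded variation, and they converge uniformly to $\beta_t=-\frac12A^{ij}_{0t}\se_{ij}$.

\emph{Step 3: removing the correction.} Let $\gamma^\eps$ solve $d\gamma^\eps=(W\star d\beta^\eps\star W^{-1})\star\gamma^\eps$ with $\gamma^\eps_0=\one^*$. Then $U^\eps=(\gamma^\eps)^{-1}\star W$ solves $dU^\eps=U^\eps\star\se_i\,d\bar x^i$, so it takes values in $\GG^N$. By nilpotency, $\gamma^\eps$ is a finite sum of iterated Stieltjes integrals. It therefore converges uniformly to the solution of
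\[
d\gamma_t=(\bX_{0t}\star d\beta_t\star\bX_{0t}^{-1})\star\gamma_t,\qquad\gamma_0=\one^*.
\]
Consequently $U_t=\gamma_t^{-1}\star\bX_{0t}$ lies in $\GG^N$. Define
\[
\bZ_{st}=U_s^{-1}\star U_t,\qquad\gamma_{st}=\bX_{0s}^{-1}\star\gamma_t\star\gamma_s^{-1}\star\bX_{0s}.
\]
Then $\bX_{st}=\gamma_{st}\star\bZ_{st}$, and as a function of $t$,
\[
d\gamma_{st}=(\bX_{st}\star d\beta_t\star\bX_{st}^{-1})\star\gamma_{st},\qquad\gamma_{ss}=\one^*.
\]
The path $\beta$ takes values in $\fg_2$, and its variation on $[s,t]$ is at most $C\tr A_{st}\le C|t-s|^{2\alpha}$. Expanding in iterated integrals gives
\[
\|\gamma_{st}\|\le C|t-s|^\alpha,\qquad\gamma_{st}=\one^*+\beta_t-\beta_s+O(|t-s|^\alpha\tr A_{st}).
\]
The first estimate shows that $\bZ$ is $\alpha$-H\"older. The second gives \eqref{eq:ito}.
\end{proof}

\subsection{Higher-order relaxation}
A literal delay is not needed for Theorem~\ref{thm:main}. A finite chain of first-order relaxations already reaches all branched rough paths of a given exponent.

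\begin{cor}
For $1/4<\alpha\le1/2$, the set $\cL^\alpha(\mu_n)$ contains every $\alpha$-H\"older branched rough path if and only if $n\ge3$. For every $\alpha\in(0,1)$, it does so for all $n\ge n_0(\alpha,d)$.
\end{cor}

\begin{proof}
We have $s_{\mu_n}(\omega)=(1+\omega^2)^{-n/2}\sin(n\arctan\omega)$. This is negative for some $\omega>0$ exactly when $n\ge3$, so the first statement follows from Theorem~\ref{thm:sine}.

By \eqref{eq:scale}, controllability is unchanged when a law is rescaled. The image of $\mu_n$ under $\rho\mapsto\rho/n$ converges weakly to $\delta_1$. The second statement follows from Proposition~\ref{prop:chow}, Corollary~\ref{cor:open} and Theorem~\ref{thm:alt}.
\end{proof}

\end{document}
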